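# Storing arbitrary large groups without spurious permitted sets by asymmetric lateral inhibition

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Hahnloser and Seung asked whether arbitrary overlapping groups of neurons can be stored as permitted sets of a threshold-linear network without creating spurious ones. We show that they can, provided each of the $m$ groups has at least $4m+s_0$ neurons, where $s_0$ is an absolute constant. The network uses no additional neurons, only uniform self-excitation and graded, asymmetric lateral inhibition. Its permitted sets of three or more neurons are exactly the groups. The size requirement is optimal up to a logarithmic factor, for any connectivity. Asymmetry is essential, since symmetric networks can fail on a bounded number of groups, however large these are. The results concern steady states. We do not give a local learning rule or prove that all trajectories converge.

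---

A threshold-linear network permits some sets of neurons to be coactive at a stable steady state and forbids others [2]. Xie, Hahnloser and Seung [1] proposed storing memories as permitted sets, by letting two neurons inhibit each other unless they share a group. This works for nondegenerate collections of groups. In all other cases it creates spurious permitted sets, which lie in no group. They left open whether some general construction avoids these.

Curto, Degeratu and Itskov [3] studied this encoding problem for graded symmetric weights. They described the permitted sets by distance geometry and found further families that can be stored exactly. They also expected that some families cannot be stored. Symmetry has another cost: every subset of a permitted set is permitted, so a fragment of a memory is itself a memory. Curto and Morrison [4] showed that fragments are excluded once the input is fixed and uniform.

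Here we give a general construction for groups that are large compared with their number. The overlaps are unrestricted. Two groups may differ in one neuron, or one may contain another. We keep the neurons and the dynamics of [1] and change only the matrix of inhibition. Whatever the input, the network then rejects every set of three or more neurons that is not a group, including fragments of groups. For groups containing a fixed fraction of the neurons, this gives a capacity linear in the size of the network, in the worst case and with no spurious sets.

The idea is to let the active neurons test their own pattern. Different collective modes relax on widely separated time scales, and the stability of each mode imposes one inequality on the active set.

# 1 Basic definitions

Let $\sigma_1,\dots,\sigma_m$ be distinct subsets of $\{1,\dots,n\}$, called *groups*, and suppose that every neuron lies in some group. The dynamics is

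$$\dot x_i+x_i=\Big[b_i+\alpha x_i-\beta\sum_j J_{ij}x_j\Big]^+,\tag{1}$$

with $0<\alpha<1$, $\beta>0$, $J_{ii}=0$ and $J_{ij}\ge0$. We do not assume that $J$ is binary or symmetric. Put

$$A=(1-\alpha)I+\beta J .$$

Any nonnegative matrix with constant positive diagonal has this form after multiplication by a positive scalar.

Since $A$ enters Eq. (1) with a minus sign, we call a matrix *stable* if all its eigenvalues have positive real part. We call it *unstable* if some eigenvalue has negative real part. These two *types* are preserved by small perturbations.

A steady state is *regular* if every inactive neuron is strictly below threshold. By Section 2, all steady states are regular for almost every input.

**Definition 1** *A nonempty set of neurons is* permitted *if, for some input, it is the active set of an asymptotically stable regular steady state. A permitted set is* spurious *if no group contains it.*

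Every nonempty set $\sigma$ is the active set of a regular steady state for a suitable input. Near that state the dynamics is linear and block triangular, with diagonal blocks $-A_\sigma$ and $-I$, where $A_\sigma$ is the principal submatrix on $\sigma$. So $\sigma$ is permitted if and only if $A_\sigma$ is stable. This is the criterion used in [2, 3].

We write $1_X$ for the indicator vector of a set $X$, and $\Delta_j(M)$ for the $j$th leading principal minor of $M$. For a subspace $H$, let $\Pi_H$ be the orthogonal projector onto $H$, and let $B|H$ be the map $\Pi_HB$ acting on $H$. Thus $A_\sigma=A|\mathbb R^\sigma$.

# 2 Global behavior

Asymmetry removes the Lyapunov function of [1], but two useful properties remain.

**Proposition 1** *Trajectories of Eq. (1) in the nonnegative orthant are bounded. For almost every input, the steady states are finite in number and regular, and almost no trajectory converges to one whose active set has $A_\sigma$ unstable.*

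**Proof:** Boundedness follows from $\dot x_i\le-x_i+[b_i+\alpha x_i]^+$ and $\alpha<1$.

At a steady state with active set $\sigma$ we have $b=Ax-y$, with $x$ supported on $\sigma$ and $y\ge 0$ supported off $\sigma$. If $A_\sigma$ is singular, or if $y_j=0$ for some $j\notin\sigma$, then $b$ lies in one of finitely many proper subspaces. For all other inputs each $\sigma$ supports at most one steady state, and that state is regular.

A trajectory converging to an unstable regular state eventually lies in its stable subspace, which is a proper affine subspace. The flow maps are bi-Lipschitz, so the initial conditions of such trajectories have measure zero. ∎

# 3 Making the groups the permitted sets

**Theorem 1** *There is an absolute constant $s_0$ with the following property. Suppose that each of the $m$ groups has at least $4m+s_0$ neurons. Then for any $0<\alpha<1$ and $\beta>0$ there is a matrix $J$, with zero diagonal and positive off-diagonal entries, such that:*

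1. *Every group is permitted.*
2. *$A_\sigma$ is unstable for every other set of three or more neurons, and for every pair that lies in no group.*

*In particular, there are no spurious permitted sets.*

Sets of one or two neurons cannot all be excluded. Single neurons are permitted because $\alpha<1$, and every larger permitted set contains a permitted pair [3, Lemma 1].

The proof stacks three stages. The fastest is a gate, which rejects sets that have too few neurons to carry the later modes. The second checks that the active set obeys certain linear relations shared by all groups. The slowest compares what remains with the list of groups. We build them from slowest to fastest.

Only finitely many sets $\sigma$ occur, so each parameter below can be chosen to work for all of them at once.

## Separation of time scales

The first lemma is standard.

**Lemma 1** *Let $C$ and $B$ be linear maps of a space $H$, and let $\Lambda$ be sufficiently large.*

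*(a) If $C$ is unstable, so is $\Lambda C+B$.*

*(b) Suppose $H=H'\oplus H''$, where $C$ preserves $H'$, is stable on $H'$, and vanishes on $H''$. Let $\Pi''$ be the projection onto $H''$ along $H'$. If $\Pi''B$ on $H''$ is stable or unstable, then $\Lambda C+B$ has the same type.*

**Proof:** The eigenvalues of $C+B/\Lambda$ tend to those of $C$. This proves (a), and in case (b) it accounts for $\dim H'$ eigenvalues with positive real part. For bounded $z$, the Schur complement of the $H'$ block in $zI-\Lambda C-B$ is $zI-\Pi''B+O(1/\Lambda)$. So the remaining eigenvalues tend to those of $\Pi''B$ on $H''$. ∎

The next lemma is a variant of the stabilization theorem of Fisher and Fuller [5]. Throughout, $\Theta=\mathrm{diag}(1,\vartheta,\vartheta^2,\dots)$, of the appropriate size.

**Lemma 2** *Let $T,G$ be real $k\times k$ matrices, put $\mu_j=\Delta_j(T)\Delta_j(G)$, and let $\vartheta>0$ be sufficiently small. Then $\Theta T\Theta G$ is unstable if some $\mu_j<0$, and stable if all $\mu_j>0$. The same holds for matrices that depend on $\vartheta$ and tend to $T$ and $G$ as $\vartheta\to0$.*

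**Proof:** Write $\det(zI+\Theta T\Theta G)=\sum_jS_jz^{k-j}$. By the Cauchy–Binet formula,

$$S_j=\vartheta^{j(j-1)}(\mu_j+o(1)),\qquad \mu_0=1.$$

If no eigenvalue has negative real part, the polynomial is a product of linear and quadratic factors with nonnegative coefficients. So $S_j<0$ implies instability.

Now suppose that all $\mu_j>0$, and substitute $z=\vartheta^{2(j-1)}\zeta$. After division by a power of $\vartheta$, the polynomial tends to $\zeta^{k-j}(\mu_{j-1}\zeta+\mu_j)$. This gives an eigenvalue $\vartheta^{2(j-1)}(\mu_j/\mu_{j-1}+o(1))$ for each $j=1,\dots,k$, and these are all the eigenvalues. ∎

Together, the two lemmas let us place a fast stage on top of a given matrix $B$.

**Lemma 3** *Let $U,V$ be $n\times k$ matrices, let $H$ be a subspace, and put $M=V^T\Pi_HU$. Let*

$$B'=\Lambda\,U\Theta^2V^T+B,$$

*with $\vartheta$ sufficiently small and then $\Lambda$ sufficiently large.*

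*(a) If $M$ has a negative leading minor, then $B'|H$ is unstable.*

*(b) Suppose that all leading minors of $M$ are positive. Let $\Pi''$ project $H$ onto $H''=H\cap\ker V^T$ along the column space of $\Pi_HU$. If the reduced map $\Pi''\Pi_HB$ on $H''$ is stable or unstable, then $B'|H$ has the same type.*

*The same holds if $U$ is replaced by a matrix that tends to $U$ as $\vartheta\to0$.*

**Proof:** The map $C=U\Theta^2V^T|H$ has the same nonzero eigenvalues as $\Theta^2M$. If $M$ is invertible, then $H$ is the direct sum of $H''$ and the column space of $\Pi_HU$. The map $C$ vanishes on the first and acts as $\Theta^2M$ on the second. Apply Lemma 2 with $T=I$ and $G=M$, and then Lemma 1. ∎

We will use part (b) together with the following observation.

**(∗)** Suppose that the column spaces of $\Pi_HU$ and $\Pi_HV$ both tend to one $k$-dimensional subspace $H_0$. Then $\Pi''$ tends to the orthogonal projector onto the orthogonal complement $H_0^\perp$ of $H_0$ in $H$. Hence the reduced map eventually has the type of $B|H_0^\perp$, if the latter is stable or unstable.

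## Assigning roles to the neurons

Each neuron has a membership vector in $\{0,1\}^m$. Choose a set $D$ of neurons whose membership vectors form a basis for the span of all membership vectors. Then $|D|\le m$, and distinct groups have distinct intersections with $D$.

We divide the remaining neurons into four parts $R,P,Q,Y$, and put

$$E=D\cup R,\qquad Z=P\cup Q\cup Y.$$

For a given set $\sigma$, write $c_X=|\sigma\cap X|$. Call $\sigma$ *open* if

$$c_Y\ge1\quad\text{and}\quad c_Pc_Q>c_Y(2c_P+2c_Q+4c_E).\tag{2}$$

An open set has $c_P,c_Q\ge3$.

**Lemma 4** *The parts can be chosen so that every group is open and has $c_Y\ge2$, $c_P,c_Q\ge4$ and $c_R\ge2m+1$.*

**Proof:** Assign each neuron outside $D$ independently to $P,Q,Y,R$ with probabilities $1/8$, $1/8$, $1/500$ and $0.748$. A group $\sigma$ has $s'\ge3m+s_0$ neurons outside $D$, and $|\sigma|\le4s'/3$.

By Chernoff's bound, each of its four counts is within 10% of its mean, except with probability at most $2e^{-s'/150000}$. For a large absolute constant $s_0$ we have $8m\,e^{-(3m+s_0)/150000}<1$ for every $m$. So some assignment keeps all $4m$ counts within 10% of their means. For that assignment,

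$$c_Pc_Q>0.012\,s'^2>4c_Y|\sigma|,\qquad c_R>0.67\,s'\ge2m+1.$$

The other bounds also hold once $s_0$ is large. ∎

Renumber the neurons so that $E$ comes first, then $P\cup Q$, and then $Y$. For $t=1,2,3$, let $H_t(\sigma)$ consist of the vectors $x$ supported in $\sigma$ that satisfy

$$\sum_{i\in Y}x_i=0,\qquad \sum_{i\in P}i^jx_i=\sum_{i\in Q}i^jx_i=0\quad(0\le j<t).$$

These are the modes left over by the successive stages. They are unconstrained on $\sigma\cap E$. In particular,

$$H_3(\sigma)=K(\sigma)\oplus\mathbb R^{\sigma\cap D}\oplus\mathbb R^{\sigma\cap R},$$

where $K(\sigma)$ is supported in $Z$.

By the choice of $D$, there are numbers $\lambda_{ij}$ such that every group satisfies

$$1_\sigma(i)=\sum_{j\in D}\lambda_{ij}1_\sigma(j)\quad\text{for all }i\in R.\tag{3}$$

Call $\sigma$ a *candidate* if it is open, satisfies Eq. (3), and has $c_R\ge1$. Every group is a candidate.

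Choose a generic vector $w$ supported in $Z$, so that

$$h(\sigma)=w^T\Pi_{K(\sigma)}w$$

takes different values on the finitely many different subspaces $K(\sigma)$. Define the *label* of $\sigma$ to be

$$z(\sigma)=(1_{\sigma\cap D},\,h(\sigma))\in\{0,1\}^D\times\mathbb R.$$

*A candidate with the same label as a group equals that group.* Indeed, the two sets agree on $D$, and hence on $R$ by Eq. (3). They also have the same space $K$.

The support of $K(\sigma)$ within $P$ is all of $\sigma\cap P$ if $c_P\ge4$, and is empty otherwise. This is because any four points carry a third divided difference, while three points carry no nonzero vector orthogonal to all quadratics. The same holds for $Q$, and for $Y$ with 2 in place of 4. By Lemma 4, the two sets therefore agree on $Z$ as well.

## Comparing a candidate with the groups

We first separate the labels of the groups from all others by inequalities. Describing sets of cube vertices in this way is classical, and lexicographic intervals are a known tool for it [6, 7].

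**Lemma 5** *Let $\mathcal Z\subset\{0,1\}^d\times\mathbb R$ be finite, and let $z^1,\dots,z^m\in\mathcal Z$ have distinct binary parts. There are $2m$ affine functions, all positive at every $z^a$, such that at each other point of $\mathcal Z$ at least one is negative.*

**Proof:** Order $\mathcal Z$ lexicographically, with the real coordinate last, and suppose $z^1<\dots<z^m$. Choose a linear function $\varphi$ that increases by more than 1 at each step of this order. Choose $\Omega>\max_{\mathcal Z}\varphi-\min_{\mathcal Z}\varphi$.

Let $k_a$ be the first coordinate in which $z^a$ and $z^{a+1}$ differ, and put $k_0=k_m=0$. Define

$$L_a^+(z)=1+\varphi(z^a)-\varphi(z)+\Omega\sum_{i\le k_a}|z_i-z_i^a|,$$

$$L_a^-(z)=1+\varphi(z)-\varphi(z^a)+\Omega\sum_{i\le k_{a-1}}|z_i-z_i^a|.$$

The sums involve only binary coordinates, so these functions are affine on $\mathcal Z$.

The function $L_a^+$ is negative when $z>z^a$ and $z$ shares its first $k_a$ coordinates with $z^a$. It is positive otherwise, and in particular at $z^1,\dots,z^m$. The corresponding statement holds for $L_a^-$.

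A point strictly between $z^a$ and $z^{a+1}$ shares its first $k_a$ coordinates with one of them, so it makes $L_a^+$ or $L_{a+1}^-$ negative. Points below $z^1$ make $L_1^-$ negative, and points above $z^m$ make $L_m^+$ negative. ∎

**Lemma 6** *There is a matrix $B$ such that $B|H_3(\sigma)$ is stable for every group and unstable for every other candidate.*

**Proof:** Put $r=2m+1$. On candidates, Eq. (3) makes $c_R$ a linear function of the label. Let $L_1=c_R-r+\tfrac12$. Let $L_2,\dots,L_r$ be the functions of Lemma 5, applied to the labels of the candidates. A group makes every $L_j$ positive, and any other candidate makes some $L_j$ negative.

Write the vector of these functions as

$$L(\sigma)=\tau+\sum_{i\in\sigma\cap D}\kappa_i+h(\sigma)\kappa_0,\qquad \tau,\kappa_i,\kappa_0\in\mathbb R^r.$$

Put $u=1_D+w$. Let $N$ be the $r\times n$ matrix whose $i$th column is $\kappa_i$ for $i\in D$, is $w_i\kappa_0$ for $i\in Z$, and is zero for $i\in R$. With $\Pi=\Pi_{H_3(\sigma)}$, we then have

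$$L(\sigma)=\tau+N\Pi u.\tag{4}$$

Let $F$ be the $n\times r$ matrix with $F_{ij}=i^{j-1}$ for $i\in R$, and with all other rows zero. Let $T_0$ be the $r\times r$ matrix with first column $\tau$, entries $-1$ just above the diagonal, and zeros elsewhere. Define

$$B=\Lambda\big(\mathrm{diag}(1_{D\cup Z})+u1_R^T\big)+F\Theta\big(T_0\Theta F^T-N\big)+\delta I.$$

Write a vector of $H_3(\sigma)$ as $(x,y)$, where $y$ is its part in $\sigma\cap R$. The matrix multiplying $\Lambda$ acts by

$$(x,y)\mapsto(x+\Pi u\,1^Ty,\ 0).$$

It is the identity on $\{y=0\}$, and its kernel is $\{x=-\Pi u\,1^Ty\}$. Use $y$ as the coordinate on this kernel, and let $F_\sigma$ consist of the rows of $F$ in $\sigma\cap R$. Note that $1^Ty$ is the first entry of $\Theta F_\sigma^Ty$. By Eq. (4), the reduced map of Lemma 1(b) is

$$F_\sigma\Theta\,T(\sigma)\,\Theta F_\sigma^T+\delta I,\tag{5}$$

where $T(\sigma)$ is $T_0$ with its first column replaced by $L(\sigma)$.

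Expanding a leading minor along its last row gives $\Delta_j(T(\sigma))=L_j(\sigma)$. The first term of Eq. (5) has the same nonzero eigenvalues as $\Theta T(\sigma)\Theta G$, where $G=F_\sigma^TF_\sigma$. We apply Lemma 2 with $\vartheta$ small.

- If $c_R<r$, then $L_1<0$ and $\Delta_1(G)=c_R>0$. So $\Theta T(\sigma)\Theta G$ is unstable.
- If $c_R\ge r$, then the Vandermonde matrix $F_\sigma$ has rank $r$, and $G$ is positive definite. So $\Theta T(\sigma)\Theta G$ is stable for a group and unstable for any other candidate.

A small $\delta>0$ preserves all the instabilities and makes the zero eigenvalues positive. Finally take $\Lambda$ large and apply Lemma 1(b). ∎

## Checking the linear relations

For a vector $\ell$ supported in $E$, write $\ell(\sigma)=\sum_{i\in\sigma}\ell_i$. The next lemma uses one mode in $P$ and one in $Q$ to test the sign of this sum.

**Lemma 7** *Given $B$, $\ell$ and $t\in\{1,2\}$, there is a matrix $B'$ with the following properties for every open $\sigma$.*

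- *If $\ell(\sigma)\le0$, then $B'|H_t(\sigma)$ is unstable.*
- *If $\ell(\sigma)>0$ and $B|H_{t+1}(\sigma)$ is stable or unstable, then $B'|H_t(\sigma)$ has the same type.*

**Proof:** Let $f$ have entries $i^t$ on $P$, and let $f'$ have entries $i^t$ on $Q$, both being zero elsewhere. Put $\Pi=\Pi_{H_t(\sigma)}$. Since $c_P,c_Q\ge3$, the vectors $\Pi f$ and $\Pi f'$ are nonzero. They are supported in $P$ and $Q$ respectively. Take

$$U=(f+\eta1_E,\ f'),\qquad V=(f'+\eta\ell-\eta^3f,\ -f).$$

Then

$$V^T\Pi U=\begin{pmatrix}\eta^2\ell(\sigma)-\eta^3\|\Pi f\|^2&\|\Pi f'\|^2\\-\|\Pi f\|^2&0\end{pmatrix}.$$

The determinant is positive. For small $\eta>0$, the upper left entry is positive if $\ell(\sigma)>0$ and negative otherwise.

As $\eta\to0$, the column spaces of $\Pi U$ and $\Pi V$ both tend to the span of $\Pi f$ and $\Pi f'$. The orthogonal complement of this span in $H_t(\sigma)$ is $H_{t+1}(\sigma)$. Fix $\eta$ small, and apply Lemma 3 and (∗). ∎

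## The gate

The fastest stage rejects the sets that are not open. It also makes all lateral connections inhibitory and the self-excitation uniform.

**Lemma 8** *Suppose $B|H_1(\sigma)$ is stable or unstable for each open $\sigma$. Then there is a matrix $A$ with positive entries and constant diagonal such that:*

- *For open $\sigma$, $A_\sigma$ has the type of $B|H_1(\sigma)$.*
- *For all other $\sigma$ with $|\sigma|\ge3$, $A_\sigma$ is unstable.*

**Proof:** Put $g_i=i$. Define vectors $u,v$ and a diagonal matrix $\Gamma$ by their values on the parts:

| | $E$ | $P$ | $Q$ | $Y$ |
|---|---|---|---|---|
| $u$ | $2$ | $2$ | $1$ | $0$ |
| $v$ | $-2$ | $-1$ | $-2$ | $0$ |
| $\Gamma$ | $1$ | $1/\varepsilon$ | $\varepsilon$ | $1$ |

For small positive $\varepsilon$ and $\eta$, take

$$U=\Gamma\,(1,\ u-\eta g,\ 1_Y+\eta g),\qquad V=\Gamma^{-1}(1,\ v+\eta g,\ 1_Y-\eta g).$$

The matrix $M=V^T\Pi_{\mathbb R^\sigma}U$ does not depend on $\Gamma$, and $\Delta_1(M)=|\sigma|$. We compute the other two minors by Cauchy–Binet.

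*The second minor.* Write $u_{ij}=u_i-u_j$, and similarly for $v$ and $g$. Then

$$\Delta_2(M)=\sum_{\{i,j\}\subseteq\sigma}\Big(u_{ij}v_{ij}+\eta\,g_{ij}(u_{ij}-v_{ij})-\eta^2g_{ij}^2\Big).$$

The terms $u_{ij}v_{ij}$ sum to

$$\Phi=c_Pc_Q-c_Y(2c_P+2c_Q+4c_E).$$

The vector $u-v$ equals 4 on $E$, 3 on $P\cup Q$, and 0 on $Y$. By our numbering, $g_{ij}(u_{ij}-v_{ij})\le0$ for every pair. So $\Delta_2(M)<0$ whenever $\Phi\le0$ and $|\sigma|\ge2$.

*The third minor when $c_Y=0$.* The remaining sets that are not open have $c_Y=0$ and meet both $P$ and $Q$. For these,

$$\Delta_3(M)=-\eta^2\sum_{\rho\subseteq\sigma,\ |\rho|=3}\det(1,u,g)_\rho\,\det(1,v,g)_\rho .$$

A triple that misses $Q$ has constant $u$, and a triple that misses $P$ has constant $v$. Neither contributes. For a triple $\{p,q,i\}$ with $p\in P$ and $q\in Q$, the product of determinants is

$$(g_i-g_p)^2,\qquad (g_i-g_q)^2,\qquad\text{or}\qquad(g_i-g_p)(g_i-g_q),$$

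according as $i$ lies in $P$, $Q$ or $E$. All three are positive, the last because $E$ is numbered first. So $\Delta_3(M)<0$ when $|\sigma|\ge3$.

*Open sets.* At $\eta=0$, the only triples contributing to $\Delta_3(M)$ have one neuron in each of $Y,P,Q$, and each contributes 1. For an open set and small $\eta$, therefore, $\Delta_2(M)$ is close to $\Phi>0$ and $\Delta_3(M)$ is close to $c_Yc_Pc_Q>0$.

At $\eta=0$, the column spaces of $U$ and $V$ are

$$\mathrm{span}(1_Y,\ 1_P+\varepsilon1_E,\ 1_Q)\quad\text{and}\quad\mathrm{span}(1_Y,\ 1_P,\ 1_Q+\varepsilon1_E).$$

Restrict these to an open set $\sigma$ and let $\varepsilon\to0$. Both tend to the orthogonal complement of $H_1(\sigma)$ in $\mathbb R^\sigma$. Fix $\varepsilon$ small and then $\eta$ small. By (∗), the reduced map of Lemma 3 has the type of $B|H_1(\sigma)$. So $\Lambda U\Theta^2V^T+B$ has all the required types.

*The entries.* We have $U\Theta^2V^T=\Gamma11^T\Gamma^{-1}+O(\vartheta^2)$, and the leading term has positive entries and unit diagonal. The first column $\hat v=\Gamma^{-1}1$ of $V$ has no zero entry. We can therefore change the first column of $U$ by $O(\vartheta^2)$ so that $U\Theta^2V^T$ has exactly unit diagonal. Lemma 3 allows this change.

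We also replace $B$ by $B-a\hat v^T$, where $a_i=B_{ii}/\hat v_i$. The new matrix has zero diagonal. The reduced maps are unchanged, because they act within $\ker V^T$. For small $\vartheta$ and large $\Lambda$, the resulting matrix $A$ has positive entries, and each diagonal entry equals $\Lambda$. ∎

**Proof of Theorem 1:** Take a generic linear combination of the differences between the two sides of Eq. (3). This gives a vector $q$, supported in $E$, such that $q(\sigma)=0$ if and only if $\sigma$ satisfies Eq. (3). Scale it so that $|q(\sigma)|\ge n$ whenever $q(\sigma)\ne0$, and put

$$\ell_\pm=1_R\pm q.$$

An open set is a candidate if and only if both $\ell_+(\sigma)$ and $\ell_-(\sigma)$ are positive.

Start with the matrix of Lemma 6. Apply Lemma 7 with $t=2$ and $\ell=\ell_+$, and then with $t=1$ and $\ell=\ell_-$. On $H_1(\sigma)$, the result is stable for every group and unstable for every other open set. Lemma 8 now gives a positive matrix $A$ with constant diagonal. Its submatrix $A_\sigma$ is stable for every group and unstable for every other set of at least three neurons.

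To handle pairs, let $J^0$ be the connectivity of [1]. Thus $J^0_{ij}=0$ if $i$ and $j$ share a group, and $J^0_{ij}=1$ otherwise. Replace $A$ by $A+\Lambda J^0$, with a new large $\Lambda$.

- If $J^0_\sigma=0$, nothing changes on $\sigma$. This includes all the groups.
- If $J^0_\sigma\ne0$, then it is symmetric with trace zero, so it has a negative eigenvalue. By Lemma 1(a), the new $A_\sigma$ is unstable.

Finally, rescale $A$ so that its diagonal is $1-\alpha$, and put $J=(A-(1-\alpha)I)/\beta$. ∎

Proposition 1 turns the theorem into a statement about outcomes of the dynamics.

**Corollary 1** *In the network of Theorem 1, the following holds for almost every input and almost every initial condition. If the trajectory converges, then its final active set is either a whole group or at most two neurons of one group.*

# 4 The limits of storage

Say that a matrix $A$ *stores* a family of groups if every group is permitted and no permitted set is spurious. This asks less than Theorem 1 provides. In this section $A$ may be any real matrix, so excitatory connections are allowed. Logarithms are to base 2.

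**Theorem 2**

*(a) For every sufficiently large $s$, there is a family of $\lceil60\,s\log s\rceil$ groups of size $s$ that no matrix stores.*

*(b) There is an absolute constant $m_0$ such that, for every $s\ge m_0$, some family of at most $m_0$ groups of size $s$ is stored by no symmetric matrix.*

We use two published facts.

- By the Routh–Hurwitz criterion, an $s\times s$ matrix is stable if and only if $s$ fixed polynomials in its entries are positive. Each has degree at most $s^2$.
- By Warren's theorem [8], $L\ge p$ real polynomials of degree at most $k$ in $p$ variables take at most $(4ekL/p)^p$ patterns of nonzero signs.

Subtracting a small constant from the polynomials shows that Warren's bound also holds for the patterns "positive or not".

**Proof:** Take disjoint sets $C$ and $X$, with $|X|=d$ even and $|C|=s-d/2$. There are $N=\binom d{d/2}$ sets of the form $C\cup\rho$, with $\rho\subset X$ and $|\rho|=d/2$.

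We consider families of these sets that contain two fixed members with complementary $\rho$, so that every neuron is covered. All $N$ sets have the same size. Hence a matrix that stores a family permits exactly the members of that family among them.

(a) Take $d=2\lceil2\log s\rceil$, so that $s^4/(d+1)\le N\le4s^4$. A change of basis in $\mathbb R^C$ preserves the spectrum of every $A_{C\cup\rho}$. We may therefore put $A_C$ in real Jordan form, whose entries vanish more than two places from the diagonal. For large $s$, this leaves

$$p\le5s+2sd+d^2\le13\,s\log s$$

free entries. The stability of the $N$ submatrices is decided by $Ns$ polynomials of degree at most $s^2$. By Warren's bound, at most $s^{8p}\le s^{104\,s\log s}$ families can be stored.

With $m=\lceil60\,s\log s\rceil$ and $s$ large, the number of families of $m$ groups is

$$\binom{N-2}{m-2}\ge s^{2(m-2)}>s^{104\,s\log s}.$$

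So some family cannot be stored.

(b) In a symmetric network, subsets of permitted sets are permitted. If $C\cup\rho$ is a group, then $\rho$ is therefore permitted. If it is not a group, then $\rho$ lies in no group and must be forbidden.

The family is thus determined by the $d\times d$ matrix $A_X$. Warren's bound allows only $2^{O(d^3)}$ families, whereas there are $2^{N-2}$. Fix $d$ large enough that the second number exceeds the first, and take $m_0=N$. ∎

Let $m(s)$ be the largest number such that every family of at most $m(s)$ groups, each of size at least $s$, can be stored. For large $s$, Theorems 1 and 2 give

$$\Big\lfloor\frac{s-s_0}{4}\Big\rfloor\le m(s)<60\,s\log s .$$

The lower bound is achieved by lateral inhibition alone. For symmetric networks, the corresponding quantity is bounded by a constant.

# 5 Examples

**Degenerate overlaps** The basic obstruction in [1] consists of the three groups $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$. Replace each of the three neurons by a large population. The rule of [1] still removes all inhibition, so every set is permitted. In the network of Theorem 1, the three unions of two populations are the only permitted sets of more than two neurons. More generally, any family of $m$ nonempty groups meets the hypothesis of Theorem 1 once each neuron is replaced by $4m+s_0$ copies.

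**Topographic organization** Arrange $m$ populations on a ring, and let the groups be the arcs of $d<m$ consecutive populations. The guarantee of [1] requires $d<m/3+1$. If each arc contains at least $4m+s_0$ neurons, Theorem 1 stores the arcs for every width $d$.

**Dense patterns** Let each neuron join each group independently with probability $1/2$. Under the rule of [1], a given inhibitory connection survives with probability $(3/4)^m$. With high probability, none survives once $m\ge5\log n$. Theorem 1 stores $(1/8-o(1))n$ such groups. It does the same for any family of that many groups with about $n/2$ neurons each, however strongly they are correlated.

# 6 Discussion

For groups that are large compared with their number, the question raised in [1] has a positive answer within the original dynamics, and no interneurons are needed. The obstacle is symmetry. In a symmetric network, a small subnetwork must by itself decide which of its own patterns are allowed, and it has too few synapses to do so. Without symmetry, a pattern can be unstable in isolation and be stabilized by the rest of its group. All the neurons of a group can then help to recognize it.

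The construction is an existence result. Its weights are computed from the whole list of groups and are tuned on many scales, and the constant $s_0$ in our proof is large. We do not know whether a local learning rule can find such weights. We have not bounded the basins of attraction from below, or excluded persistent oscillations.

Two questions about capacity remain. One is to close the logarithmic gap in the bounds on $m(s)$. The other concerns sparse families, in which the groups far outnumber the neurons of any one group. Theorem 2 rules out a general construction for them, but its counterexample places many neurons in every group. It may be enough to require that each neuron belong to at most a small constant times $s$ groups.
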